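# Limits of Convex Spectral Objectives in Structured Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvijotham, Todorov and Fazel made finite-horizon structured feedback design convex by minimizing norms of the inverse closed-loop map. We ask whether any other function of the closed-loop singular values can do better. We consider all such functions that are quasiconvex in the gain for every time-varying plant of a given size with invertible disturbance matrices. On long horizons, each is approximately monotone in the Ky Fan norms of the inverse map, at fixed determinant. Monotonicity is exact for lower semicontinuous objectives that are *scalable*, meaning that they extend consistently to repeated runs of the same loop. The AM–GM bound of those authors is the pointwise least scalable upper bound on the $\mathcal H_\infty$ norm. We construct a smaller convex bound that is not scalable. Finally, a sum of a continuous function over the singular values either belongs to their family, up to a log-determinant, or is NP-hard to minimize over polytopes of gains at horizon three.

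## I. INTRODUCTION

Linear state feedback is easy to design until the gain must obey constraints. Interval bounds on its entries already make stabilization NP-hard [1].

There are three common responses. One restricts the constraints, as in quadratic invariance [2]. Another keeps the problem and searches locally [3]. The third keeps arbitrary convex constraints and changes the objective. Dvijotham, Todorov and Fazel [4] took this last route. The map $F$ from disturbances to states has an inverse that is affine in the gain, and a determinant that the gain cannot change. Norms of $F^{-1}$ are therefore convex objectives, and they yield convex upper bounds on the $\mathcal H_2$ and $\mathcal H_\infty$ norms.

These bounds can grow exponentially with the horizon on stable loops, so one would like better ones. There appears to be room. The objectives of [4] are convex on the whole matrix space, whereas feedback moves only one block subdiagonal of $F^{-1}$.

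In this paper we show that almost none of this room can be used. We study functions of the singular values that are quasiconvex in the gain for every plant of a given size, with arbitrary invertible disturbance matrices (section II). We prove the following.

1. On long horizons, every such objective approximately respects the ordering of gains by the Ky Fan norms of $F^{-1}$. It does so exactly if it is lower semicontinuous and scalable (section III-A).
2. Every scalable upper bound on the $\mathcal H_\infty$ norm is at least the bound of [4], at every closed loop. Without scalability a strict improvement exists, but it cannot lower the exponential growth rate on loops with bounded $D_t$, $D_t^{-1}$ and closed-loop matrices (sections III-B and III-C).
3. Among continuous additive objectives, those of [4] are the only convex ones, up to a log-determinant. Every other one is NP-hard to minimize over polytopes of gains (section IV). Under regularity and subquartic growth assumptions, this holds even with identity disturbance matrices (section V).

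## II. PROBLEM FORMULATION

A plant of size $(n,N)$, with $N\ge2$, is a real system
$$x_1=D_0w_0,\qquad x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\quad 1\le t\le N-1,$$
where $x_t\in\mathbb R^n$ and every $D_t$ is invertible. The feedback is $u_t=K_tx_t$. We write $\mathbf K=(K_t)$ and $m=nN$.

Let $F(\mathbf K)$ map the disturbance trajectory to the state trajectory. Its inverse $X(\mathbf K)$ is block lower bidiagonal, with diagonal blocks $D_t^{-1}$ and subdiagonal blocks $-D_t^{-1}(A_t+B_tK_t)$.

A *spectrum* is a multiset of positive numbers, listed as $s_1\ge\dots\ge s_m$. The spectrum of a matrix always means its singular values, and $s(\mathbf K)$ denotes that of $X(\mathbf K)$. Put
$$S_k(s)=\sum_{i\le k}s_i,\qquad \Delta(s)=\prod_i s_i,\qquad G(s)=\Delta(s)^{1/m},\qquad b(s)=\frac{S_{m-1}(s)}{m-1}.$$
The $S_k$ are the Ky Fan norms. The product $\Delta=\prod_t|\det D_t|^{-1}$ does not depend on $\mathbf K$.

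### A. Control Objectives

The finite-horizon $\mathcal H_\infty$ norm and $\mathcal H_2$ cost are $q_\infty=1/s_m$ and $q_2=\sum_i s_i^{-2}$. The upper bounds of [4] are
$$UB_\infty=\frac{b^{\,m-1}}{\Delta},\qquad UB_2=\frac{m\,s_1^{2(m-1)}}{\Delta^2}.$$
The first comes from the AM–GM inequality. More generally, [4] minimizes $f(s(\mathbf K))$ over a convex set $\mathcal C$, where $f$ is convex and invariant under permutations and sign changes. We call such real-valued $f$ *standard* objectives. We leave out the separate gain penalty allowed in [4].

### B. A General Class of Objectives

A real function $J$ on spectra of length $m$ is **admissible** at size $(n,N)$ if $\mathbf K\mapsto J(s(\mathbf K))$ has convex sublevel sets for every plant of that size. No continuity is assumed.

Let $s^{[r]}$ repeat each entry of $s$ exactly $r$ times. This is the spectrum of $r$ consecutive runs of the same loop, each started from rest. We call $J$ **scalable** if, for every $r\ge1$, some $J_r$ admissible at size $(n,rN)$ satisfies
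$$J_r(s^{[r]})=J(s)\quad\text{for all }s.$$
For example, a criterion is scalable if it is admissible at all horizons and depends only on the empirical distribution of the singular values.

Every standard objective is scalable. Take $J_r(s)=f(\pi s)$, where $\pi$ averages consecutive groups of $r$ sorted entries. Each $S_k(\pi s)=S_{rk}(s)/r$ is a norm of $X$. Since $f$ is convex and monotone under weak majorization [5], $J_r$ is convex in $X$. The bound $UB_\infty$ is also scalable, with $J_r(s)=\Delta(s)^{-1/r}\,b(\pi s)^{m-1}$.

## III. MAIN TECHNICAL RESULTS

### A. PROOF OF MONOTONICITY

Let $T(d;a)$ be the $L\times L$ lower bidiagonal matrix with positive diagonal $d$ and subdiagonal $a$. Suppose that $T(d;a)$ and $T(d;a')$ have the same spectrum, and that it is a sub-multiset of $s$. A **move of length $L$** replaces this sub-multiset by the spectrum of $T(d;\lambda a+(1-\lambda)a')$, for some $\lambda\in[0,1]$. Moves preserve $\Delta$, commute with scaling, and never increase the largest entry.

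*A move of length at most $N$ cannot increase an admissible objective.* To see this, take $A_t=0$, $B_t=I$ and diagonal $D_t$. Place $d$ on the diagonal of $X$, in the first state coordinate at the first $L$ times. Place the untouched entries of $s$ in the other $m-L$ diagonal positions. The $(1,1)$ entries of $K_1,\dots,K_{L-1}$ then set $a$ linearly, and all other gains are zero. The new spectrum occurs on a segment of gains whose two endpoints have spectrum $s$.

The appendix builds three operations from moves:

- Theorem VIII.1 averages entries geometrically.
- Theorem VIII.2 averages two entries arithmetically, with a small loss, provided a much smaller third entry is available.
- Theorem VIII.3 creates such a small entry by altering a bounded number of others.

**Theorem III.1.** *For every $\varepsilon\in(0,1)$ there is $N_0(\varepsilon)$ with the following property. Let $n\ge1$ and $N\ge N_0(\varepsilon)$, and let $J$ be admissible at size $(n,N)$. If $\Delta(v)=\Delta(s)$ and*
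$$S_k(v)\le S_k(s)-\varepsilon k s_1\qquad(1\le k\le m-1),\tag{1}$$
*then $J(v)\le J(s)$.*

*Proof.* We transform $s$ into $v$ by moves of length at most $N$. For this purpose we may assume $s_1=1$, so that all entries remain at most $1$. Set
$$\delta=\varepsilon/4,\qquad \eta=\delta^2/4,\qquad \rho=1+\varepsilon/2.$$
Take $r$ from Theorem VIII.3 with this $\rho$ and $\kappa=\eta^3$. Put $p=\lceil 2r/\delta\rceil$ and $N_0=1+\lceil2(p+2r)/\varepsilon\rceil$.

*Step 1: isolating a small entry.* Let $G\le1$ be the common geometric mean. By (1),
$$G+\varepsilon\le b(v)+\varepsilon\le b(s)\le\frac{p+r}{m-1}+s_{p+r}\le\frac\varepsilon2+s_{p+r}.$$
Hence $s_{p+r}\ge\rho G$. By Theorem VIII.1, replace each of the $r$ smallest entries by their geometric mean $y\le G$. All other entries are at least $y$. Apply Theorem VIII.3 to these $r$ entries together with $s_{p+1},\dots,s_{p+r}$. The full spectrum becomes $x_1\ge\dots\ge x_{m-1}\ge z$, with
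$$z\le\eta^3\min_i x_i.\tag{2}$$

At most $2r$ entries have changed, and $s_1,\dots,s_p$ have not. Thus $S_k(x)\ge S_k(s)$ for $k\le p$. For $p<k<m$ we have $S_k(x)\ge S_k(s)-2r\ge S_k(s)-\delta k$. With (1), this gives
$$\sum_{i\le k}(x_i-v_i)\ge3\delta k\qquad(1\le k\le m-1).\tag{3}$$

*Step 2: transfers.* From now on, keep the labels of the $x_i$ fixed. While some $j<m$ has $x_j<v_j$, take the least such $j$ as receiver. Choose a donor $i<j$ with $x_i\ge v_i+2\delta$; we show below that one exists. Since $v_i\ge v_j$, we have $x_i-x_j\ge2\delta$. By (2), Theorem VIII.2 applies to $(x_i,x_j,z)$ with $h=\delta$. It gives
$$x_i'=(1-\eta)(x_i-\delta)\ge v_i,\qquad x_j'=(1-\eta)(x_j+\delta)\ge x_j+\delta/2,$$
and
$$x_i'x_j'\ge(1-\eta)^2(x_ix_j+\delta^2)\ge(1-\delta^2/2)(1+\delta^2)x_ix_j\ge x_ix_j.$$
So $z$ does not increase. Both new entries exceed the old $x_j$, so (2) persists. A donor never falls below its target, so the receiver's label never decreases. Each label therefore receives at most $2/\delta$ transfers.

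When $j$ is the receiver, there have been at most $2j/\delta$ earlier transfers, all among labels at most $j$. Each lowered $\sum_{i\le j}x_i$ by at most $2\eta=\delta^2/2$. By (3), the current entries satisfy $\sum_{i\le j}(x_i-v_i)\ge2\delta j$. Since $x_j<v_j$, a donor exists.

*Step 3: finishing.* The process stops with $x_i\ge v_i$ for all $i<m$. For each $k<m$, the product of the $k$ largest current entries is then at least $v_1\cdots v_k$. The total products agree, so Theorem VIII.1 leads to $v$. ∎

Scalability removes the error term.

**Theorem III.2.** *Let $J$ be scalable and lower semicontinuous. If $\Delta(v)=\Delta(s)$ and $S_k(v)\le S_k(s)$ for $1\le k\le m$, then $J(v)\le J(s)$.*

*Proof.* For $0<\theta<1$, put $v(\theta)_i=G^{1-\theta}v_i^\theta$. This spectrum has the same product as $v$. We show, using only scalability, that
$$J(v(\theta))\le J(s).\tag{4}$$
If $v$ is constant, this follows from Theorem VIII.1. Otherwise $S_k(v)>kG$ for every $k$, and AM–GM gives
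$$S_k(v(\theta))\le(1-\theta)kG+\theta S_k(v)<S_k(s).$$
So some $\varepsilon\in(0,1)$ satisfies $S_k(v(\theta))\le S_k(s)-\varepsilon ks_1$ for all $k\le m$.

The function $k\mapsto S_k(s^{[r]})$ linearly interpolates the values $S_{rj}(s^{[r]})=rS_j(s)$. Hence $v(\theta)^{[r]}$ and $s^{[r]}$ satisfy (1) with the same $\varepsilon$ for every $r$. Theorem III.1, applied to $J_r$ with $rN\ge N_0(\varepsilon)$, proves (4). Now let $\theta\uparrow1$ and use lower semicontinuity. ∎

Each $S_k$ is itself continuous and scalable. So one gain is at least as good as another for all lower semicontinuous scalable objectives exactly when this holds for the Ky Fan norms. The consequence for synthesis is as follows.

**Theorem III.3.** *Fix a plant, a convex set $\mathcal C$ and a lower semicontinuous scalable $J$. Suppose $\mathbf K^*$ minimizes $J$ over $\mathcal C$. Then there is a standard objective all of whose minimizers over $\mathcal C$ minimize $J$. If $\mathbf K^*$ is the only minimizer of $J$, it also minimizes a convex combination of the Ky Fan norms of $X(\mathbf K)$.*

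*Proof.* The function $f(s)=\max_k S_k(s)/S_k(s(\mathbf K^*))$ is a standard objective and equals $1$ at $\mathbf K^*$. By Theorem III.2, every feasible gain with $f\le1$ minimizes $J$.

If $\mathbf K^*$ is unique, the convex inequalities $S_k(s(\mathbf K))<S_k(s(\mathbf K^*))$, $1\le k\le m$, thus have no common solution in $\mathcal C$. By the theorem of the alternative [6, Thm. 21.1], some convex combination of the differences $S_k(s(\mathbf K))-S_k(s(\mathbf K^*))$ is nonnegative on $\mathcal C$. ∎

The objective and weights in this theorem may depend on the plant and on $\mathcal C$.

### B. OPTIMALITY OF THE UPPER BOUND

**Theorem III.4.** *Let $U$ be admissible at size $(n,N)$, with $U\ge q_\infty$ on all spectra. For every spectrum $s$:*

*(a) If $U$ is scalable, then $U(s)\ge UB_\infty(s)$.*

*(b) If $N\ge N_0(\varepsilon)$, then $U(s)\ge\big(1-\varepsilon s_1/b(s)\big)_+^{m-1}\,UB_\infty(s)$.*

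*(c) If $N\ge3$ and $\omega:=m^2(2s_m/s_{m-1})^{1/3}\le1/2$, then $U(s)\ge(1-\omega)\,UB_\infty(s)$.*

*Proof.* (a) Let $v=(b,\dots,b,\Delta/b^{m-1})$, with $b$ and $\Delta$ evaluated at $s$. By AM–GM, $v_m\le s_m\le b$. Hence $S_k(v)\le S_k(s)$ for all $k$. By (4),
$$U(s)\ge U(v(\theta))\ge q_\infty(v(\theta)).$$
As $\theta\uparrow1$, the right side tends to $q_\infty(v)=UB_\infty(s)$.

(b) Let $b'=(b-\varepsilon s_1)_+$. We must show $U(s)\ge b'^{\,m-1}/\Delta$. If $b'<G$, this quantity is at most $1/G\le q_\infty(s)$. Otherwise $v=(b',\dots,b',\Delta/b'^{\,m-1})$ is sorted and satisfies (1). Then $U(s)\ge U(v)\ge b'^{\,m-1}/\Delta$.

(c) Put $\eta=\omega/m^2$. The vector $x^{(0)}=(s_1,\dots,s_{m-1})$ can be brought to $(b,\dots,b)$ in fewer than $m$ transfers. Each takes from an entry above $b$ and gives to one below $b$, until one of the two equals $b$. Along the resulting sequence $x^{(j)}$, neither the minimum nor the product decreases.

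Complete $(1-\eta)^jx^{(j)}$ by one entry $z_j$ to a spectrum with product $\Delta$. Since $(1-\eta)^{m^2}\ge1/2$,
$$\frac{z_j}{(1-\eta)^j\min_i x_i^{(j)}}\le\frac{s_m}{(1-\eta)^{jm}s_{m-1}}\le\frac{2s_m}{s_{m-1}}=\eta^3.$$
Each of these spectra therefore leads to the next. Use Theorem VIII.2 for the transfer, and then Theorem VIII.1 to multiply the other $m-3$ large entries by $1-\eta$. At the last index $j$,
$$U(s)\ge1/z_j=(1-\eta)^{j(m-1)}UB_\infty(s)\ge(1-\omega)UB_\infty(s).\qquad∎$$

Scalability cannot be dropped from (a) at any size, because feedback also preserves the *sign* of the determinant.

**Theorem III.5.** *At every size there is a continuous spectral function $U$, convex in $\mathbf K$ for every plant, with $q_\infty\le U\le UB_\infty$. Moreover, $U<UB_\infty$ wherever $q_\infty<UB_\infty$.*

*Proof.* Let $V=S_{m-1}-s_m$. We use the known formula (see [7])
$$V=\max\{\operatorname{tr}(QX):Q\text{ orthogonal},\ \det Q\det X<0\}.$$
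To check it, use the singular value decomposition to reduce to maximizing $\sum_i W_{ii}s_i$ over orthogonal $W$ with determinant $-1$. Such a $W$ has eigenvalue $-1$, so $\operatorname{tr}W\le m-2$. Hence
$$\sum_iW_{ii}s_i=\sum_iW_{ii}(s_i-s_m)+s_m\operatorname{tr}W\le V,$$
with equality at $W=\operatorname{diag}(1,\dots,1,-1)$. The set of allowed $Q$ does not depend on $\mathbf K$, so $V$ is convex in $\mathbf K$.

The function $g(q)=(m-1)(\Delta q)^{1/(m-1)}-1/q$ is a concave increasing bijection from $(0,\infty)$ to $\mathbb R$. Therefore $U=g^{-1}(V)$ is convex in $\mathbf K$. AM–GM gives $g(q_\infty)\le V$. Also $g(UB_\infty)=S_{m-1}-1/UB_\infty\ge V$, strictly when $UB_\infty>q_\infty$. ∎

### C. INTERPRETATION OF BOUNDS

**Growth rates.** Consider loops of increasing horizon with $D_t$, $D_t^{-1}$ and $A_t+B_tK_t$ uniformly bounded. Then $s_1/b\le s_1/G$ is bounded. Theorem III.4(b) gives
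$$\liminf_{N\to\infty}\,(U_N/UB_\infty)^{1/m}\ge1$$
for any admissible upper bounds $U_N$, even if they are chosen separately at each horizon.

For instance, take the scalar loop $x_{t+1}=Kx_t+w_t$ plotted in [4]. Its matrix $X$ differs from a circulant in one entry, so
$$b\longrightarrow\beta(K)=\frac1{2\pi}\int_0^{2\pi}|1-Ke^{i\vartheta}|\,d\vartheta,$$
which exceeds $1$ for $K\ne0$. For $0<|K|<1$ the true norm is at most $1/(1-|K|)$, yet every admissible upper bound is at least $(\beta(K)-o(1))^N$. For $|K|>1$ we have $s_m\le|K|^{1-N}$ and $s_{m-1}\ge|K|-1$. Part (c) then gives $U_N\ge(1-o(1))UB_\infty$.

**The $\mathcal H_2$ bound.** Unlike $UB_\infty$, the bound $UB_2$ can be improved substantially:
$$q_2\le m\,UB_\infty^2=(b/s_1)^{2(m-1)}\,UB_2.$$
If $U\ge q_2$ is scalable, then $\sqrt U\ge q_\infty$ is scalable, so $U\ge UB_\infty^2$. Thus $m\,UB_\infty^2$ is optimal among scalable bounds on $q_2$, up to a factor $m$.

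**A common failure.** Take the controllable plant
$$A=\begin{pmatrix}2&1/16\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad D=I.$$
A stabilizing constant gain $K=(k_1,k_2)$ has $|k_1|/16=|\det(2I-A-BK)|>1$. Its matrix $X$ has the submatrix $-k_1I_{N-1}$, so $S_j>16\min(j,N-1)\ge4j$ for all $j\le2N$. At $K=0$ we have $\|X\|<4$. By Theorem III.2, every lower semicontinuous scalable objective rates $K=0$ at least as well as every stabilizing constant gain. At $K=0$, however, $q_\infty\ge2^{N-1}$.

## IV. ADDITIVE OBJECTIVES AND COMPUTATION

For objectives $J_\phi(s)=\sum_i\phi(s_i)$, horizon three suffices for a complete classification. Consider the condition
$$\phi(s)=\psi(s)+c\log s,\qquad \psi\text{ convex and nondecreasing},\quad c\in\mathbb R.\tag{5}$$

**Theorem IV.1.** *Fix a continuous $\phi:(0,\infty)\to\mathbb R$. If (5) holds, then $J_\phi$ is a standard objective plus $c\log\Delta$, and is convex in $\mathbf K$ for every plant. If (5) fails, then:*

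*(i) $J_\phi$ is nonconvex for some scalar plant with $N=3$;*

*(ii) for some $\gamma>0$, it is NP-hard to approximate $\min_{\mathbf K\in\mathcal C}J_\phi$ within additive error $\gamma n$, for rational plants with $N=3$ and nonempty rational polytopes $\mathcal C$.*

*Proof.* Under (5), $\psi$ extends continuously to $0$, and $\sum_i\psi(|s_i|)$ is standard.

(i) Suppose $J_\phi$ is convex for all scalar plants with $N=3$. We derive (5). Theorem VIII.1 gives $2\phi(\sqrt{xy})\le\phi(x)+\phi(y)$, so $u\mapsto\phi(e^u)$ is convex. Let $c\in[-\infty,\infty)$ be its limiting slope at $-\infty$. For fixed $\lambda\in(0,1)$, we have $\phi(\lambda z)-\phi(z)\to c\log\lambda$ as $z\downarrow0$.

Fix $x>y>0$. For small $\eta>0$, put $\mu=(1-\eta)(x+y)/2$, so that $\lambda=xy/\mu^2<1$. For all small $z$, Theorem VIII.2 leads from $(x,y,z)$ to $(\mu,\mu,\lambda z)$. Letting $z\downarrow0$ gives
$$2\phi(\mu)+c\log(xy/\mu^2)\le\phi(x)+\phi(y).\tag{6}$$
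Thus $c$ is finite, and $\psi=\phi-c\log$ satisfies $2\psi(\mu)\le\psi(x)+\psi(y)$. Letting $\eta\downarrow0$ shows that $\psi$ is convex. It is nondecreasing because every slope of $\phi(e^u)$ is at least $c$.

(ii) Let $H(a)$ be the value of $J_\phi$ on the spectrum of $T(d;a)$. By (i) and continuity, there are rational vectors $d,a,e$ for which the even function
$$\chi(\tau)=H(a+\tau e)+H(a-\tau e)$$
has $\chi(1)<\chi(0)$. Let $\chi_*$ be its minimum on $[-1,1]$, and let $\tau_0>0$ be the least positive minimizer. Then
$$\Gamma=\min_{|\tau|\le\tau_0/3}\chi(\tau)-\chi_*>0.$$

We use the PCP theorem [8] in the following form. For some $\zeta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses. Fix a rational $\tau_1\in(0,\tau_0]$ with $\chi(\tau_1)\le\chi_*+\zeta\Gamma/6$.

Given a formula with $p$ clauses, introduce $\xi_i\in[-\tau_1,\tau_1]$ for each variable, and give its two literals the values $\pm\xi_i$. Require the three literal values in each clause to sum to at least $-\tau_1$. The point $\xi=0$ is feasible.

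For each occurrence of variable $i$, include two decoupled scalar loops with inverse maps $T(d;a\pm\xi_ie)$. This gives a plant with $n=6p$, $A_t=0$ and $B_t=I$. Its gain is an injective rational affine function of $\xi$, so the feasible gains form a rational polytope. The objective is the sum of $\chi(\xi_i)$ over the $3p$ occurrences.

A satisfying assignment gives a feasible $\xi$ with entries $\pm\tau_1$, of cost at most $3p\chi_*+p\zeta\Gamma/2$.

In the other case, round any feasible $\xi$ by sign. A violated clause has three nonpositive literal values with sum at least $-\tau_1$. One of them has magnitude at most $\tau_0/3$. The cost is therefore at least $3p\chi_*+p\zeta\Gamma$.

The gap is $n\zeta\Gamma/12$. With $\gamma=\zeta\Gamma/36$, comparing an approximate value with a fixed rational multiple of $n$ distinguishes the two cases. ∎

The horizon is sharp. At $N=2$ the map $F$ is affine in $\mathbf K$, so $q_2$ is convex, although $\phi(s)=s^{-2}$ violates (5).

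## V. EXTENSION TO IDENTITY DISTURBANCE MATRICES

The constructions so far vary $D_t$. For additive objectives, large closed-loop coefficients can play the same role.

**Theorem V.1.** *Let $\phi$ be continuously differentiable on $(0,\infty)$. Suppose that $\phi'(s)=o(s^3)$ as $s\to\infty$, and that $s\phi'(s)$ has a limit $c\in[-\infty,\infty]$ as $s\downarrow0$. If $\phi$ is not of the form (5), then conclusions (i) and (ii) of Theorem IV.1 hold with $N=6$ and all $D_t=I$.*

*Proof.* The reduction in (ii) works with $d=\mathbf 1$ once nonconvexity is known for that diagonal. So suppose $J_\phi$ is convex for all scalar plants with $N=6$ and $D_t=1$. We derive (5).

Let $H_M(x,y)$ be its value on $T(\mathbf 1;M,x,2M,y,3M)$. The singular values of this matrix and their negatives are the eigenvalues of the adjacency matrix of a path with edge weights
$$1,\ M,\ 1,\ x,\ 1,\ 2M,\ 1,\ y,\ 1,\ 3M,\ 1.$$
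Let $M\to\infty$, with $x,y$ in a compact subset of $(0,\infty)$. This adjacency matrix is a bounded perturbation of its three heavy edges. Three singular values are therefore $jM+O(1)$, for $j=1,2,3$. The bounded eigenvalues converge to those of the graph left after deleting the endpoints of the heavy edges. So two more singular values tend to $x$ and $y$. Since the product is $1$, the last is $(1+o(1))/(6M^3xy)$.

A unit eigenvector for $jM+O(1)$ is $O(M^{-1})$ away from its own heavy edge, because the spectral gap has order $M$. Consider the edge of weight $x$. At least one of its endpoints has no neighbor on that heavy edge. By the eigenvalue equation, the eigenvector is $O(M^{-2})$ there. The derivative of the eigenvalue in $x$ is twice the product of the two endpoint entries, hence $O(M^{-3})$. The same holds for $y$.

Since $\phi'(s)=o(s^3)$, the large singular values contribute $o(1)$ to differences of $H_M$. Thus, whenever $xy\ne x'y'$,
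$$H_M(x',y')-H_M(x,y)\longrightarrow\phi(x')+\phi(y')-\phi(x)-\phi(y)+c\log\frac{xy}{x'y'}.$$
Midpoint convexity between $(x,y)$ and $(y,x)$, for $x\ne y$, gives (6) with $\mu=(x+y)/2$. In particular, $c>-\infty$.

Also, $H_M$ is even and convex in $x$, hence nondecreasing for $x>0$. The limit then shows that $c<\infty$ and that $\phi-c\log$ is nondecreasing. By (6), it is convex. ∎

The growth condition cannot be relaxed to $\phi'(s)=O(s^3)$. When $D_t=I$, write $X=I-Z$ with $Z$ block subdiagonal. Expanding $X^TX=(I+Z^TZ)-(Z+Z^T)$ gives
$$\sum_i(s_i^4-4s_i^2)=\operatorname{tr}\big[(Z^TZ)^2\big]-3m,$$
which is convex in $\mathbf K$. Yet $s^4-4s^2$ violates (5), since it is bounded and decreasing near zero.

## VI. DISCUSSION AND RELATED WORK

The closest work is [4], which supplies the inverse map, the standard objectives and the bounds $UB_\infty$ and $UB_2$. It proves that these objectives are convex. Our results are converses, and they relate to three other lines of work.

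The first is the convex analysis of invariant matrix functions. Lewis [9] characterizes the spectral functions that are convex on all matrices. Necessity there comes from varying diagonal entries, which feedback cannot do. Restricted directions of convexity are studied in nonlinear elasticity. Our moves borrow the idea of lamination from that field [10]. Theorem VIII.1 is essentially the known monotonicity of invariant rank-one convex functions in products of singular values [11], and Theorem III.5 uses the theory of signed singular values [7]. Monotonicity in products cannot give Theorem III.4, because $q_\infty$ itself has that property. The new step is the passage from products to sums in Theorems VIII.2 and VIII.3.

The second line concerns converses for convex control design. Lessard and Lall [12] prove, under additional assumptions, that quadratic invariance is necessary for convexity of the set of closed-loop maps. Lee [13] gives obstructions to LMI reformulation by changes of variables. Those results concern constraints and parametrizations, while ours concern the objective.

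The third is computational complexity. In addition to [1], static output feedback stabilization without gain bounds has recently been shown NP-hard [14], [15]. These results each treat a particular design criterion. Theorem IV.1 classifies all continuous additive criteria, but uses general polytope constraints.

Our bounds apply to one spectral formula used across plants. They do not cover bounds that use singular vectors, a reference gain as in [3], or information on $D_t$ beyond the product of determinants. For plants restricted to $D_t=I$, we have classified only the additive objectives of Theorem V.1.

## VII. CONCLUSION

For spectral objectives that must be convex on every plant, the construction of [4] is close to the limit. Its $\mathcal H_\infty$ bound is the least scalable one. Its additive objectives are the only continuous ones, up to a log-determinant, that can be minimized efficiently over polytopes unless P = NP. Two questions remain: the true size of $N_0(\varepsilon)$, for which our proof gives an exponential in a power of $1/\varepsilon$, and the classification of nonadditive objectives when $D_t=I$.

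## VIII. APPENDIX

### A. Proofs

**Theorem VIII.1.** *Suppose $v$ and $s$ have the same length and product, and $v_1\cdots v_k\le s_1\cdots s_k$ for all $k$. Then moves of length two lead from $s$ to $v$.*

*Proof.* Let $x\ge x'\ge y'\ge y$ with $xy=x'y'$, and put $a^2=x^2+y^2-x'^2-y'^2\ge0$. Comparing determinants and Frobenius norms shows that both matrices $T(x',y';\pm a)$ have spectrum $(x,y)$. Their midpoint has spectrum $(x',y')$.

By hypothesis, $\log s$ majorizes $\log v$. The Hardy–Littlewood–Pólya lemma [5] says that $\log v$ is then reached from $\log s$ in finitely many steps. Each step replaces two entries by two that lie between them and have the same sum. This is the move just constructed. ∎

In particular, from any two entries we can *extract* any value between them. We can also replace all entries of any group by their geometric mean.

**Theorem VIII.2.** *Let $0<\eta\le1/2$, $x\ge y>0$, $0<z\le\eta^3y$ and $0\le h\le x-y$. Moves of length at most three lead from $(x,y,z)$ to $(x',y',z')$, where*
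$$x'=(1-\eta)(x-h),\qquad y'=(1-\eta)(y+h),\qquad z'=\frac{xyz}{x'y'}.$$

*Proof.* Put $d=\eta y$ and $e=xz/(\eta^2y)\le\eta x$. Let $a_1=(1-\eta)x$, $a_2=(1-\eta)y$ and
$$T=\begin{pmatrix}d&0&0\\a_1&e&0\\0&a_2&d\end{pmatrix}.$$
Its determinant is $xyz$, and $\sigma_1(T)\le a_1+\max(d,e)\le x$. Summing the squares of its $2\times2$ minors gives
$$\sigma_1^2\sigma_2^2\le(a_1^2+d^2)(a_2^2+d^2)+2d^2e^2\le x^2y^2\Big[\big((1-\eta)^2+\eta^2\big)^2+2\eta^4\Big]\le x^2y^2.$$
The last step uses $(1-\eta)^2+\eta^2\le1-\eta$ and $2\eta^4\le\eta$. Theorem VIII.1 therefore leads from $(x,y,z)$ to the spectrum of $T$.

Transposing $T$ and reversing the order of its rows and columns exchanges $a_1$ and $a_2$. This preserves both the diagonal and the spectrum. The point $(x',y')$ lies on the segment from $(a_1,a_2)$ to $(a_2,a_1)$. So one move leads to the spectrum of $T'=T(d,e,d;x',y')$.

The matrix $T'$ has entries $x'$ and $y'$, and a $2\times2$ minor equal to $x'y'$. Hence $\sigma_1(T')\ge\max(x',y')$ and $\sigma_1(T')\sigma_2(T')\ge x'y'$. Since $(x-h)(y+h)\ge xy$,
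$$z'\le\frac{\eta^3y}{(1-\eta)^2}\le(1-\eta)y\le\min(x',y').$$
Theorem VIII.1 now leads to $(x',y',z')$. ∎

**Theorem VIII.3.** *For $1<\rho\le4$ and $0<\kappa<1$ there is an integer $r$ with the following property. Take any $y>0$ and any multiset consisting of $r$ entries equal to $y$ and $r$ entries at least $\rho y$. Moves within this multiset produce an entry that is at most $\kappa y$ and at most $\kappa$ times every other entry.*

*Proof.* Write $\rho=(1+\alpha)^2$ and $\theta=1-\alpha^2/4$. Fix an odd $L=2\ell+1\ge36/\alpha^2$. A *couple of level $u$* is a pair of entries, one at least $\rho u$ and one at most $u$.

We first turn $L+1$ disjoint couples of level $u$ into a couple of level $\theta u$. Set one couple aside. From the other $L$, extract $\ell$ copies of $\rho u$, $\ell$ copies of $u$, and one copy of $d=(1+\alpha)u$.

With $a=(\rho-1)u\le3\alpha u$, the matrix $T(d,d;-a)$ has spectrum $(\rho u,u)$. So the extracted entries form the spectrum of both $L\times L$ matrices with constant diagonal $d$ and subdiagonals
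$$(-a,0,\dots,-a,0),\qquad(0,-a,\dots,0,-a).$$
Move to their midpoint $T$. It satisfies $T\mathbf 1=(d-a/2)\mathbf 1+(a/2)e_1$, where $e_1$ is the first unit vector. Therefore
$$\sigma_{\min}(T)\le\Big(1-\frac{\alpha^2}2\Big)u+\frac{3\alpha u}{2\sqrt L}\le\theta u.$$
This entry and the large entry that was set aside form a couple of level $\theta u$. By induction, $(L+1)^j$ couples of level $y$ produce an entry at most $\theta^jy$.

Since $(1+\rho)/2>\sqrt\rho$, we can choose $\eta\in(0,1/2]$ with $g=(1-\eta)(1+\rho)/2>\sqrt\rho$. Choose $j$ with $\theta^j\le\eta^3$ and $(\rho/g^2)^j\le\kappa$, and put $r=(L+1)^j+2j$.

Use $(L+1)^j$ couples to produce an entry at most $\eta^3y$. From the other $2j$ couples, extract $j$ pairs $(\rho y,y)$. Let $z_0\le\eta^3y$ be the smallest of all $2r$ entries at this point.

Apply Theorem VIII.2 to this small entry and each pair in turn, with $h=(\rho-1)y/2$. Each application replaces the pair by $(gy,gy)$ and multiplies the small entry by $\rho/g^2<1$. At the end the small entry is at most $\kappa z_0\le\kappa y$, and every other entry is at least $z_0$. ∎
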